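# Hitting Times of Chain-of-Thought Reasoning: A Short Proof by Counting Visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Wu, Lee and Suzuki (2025) model chain-of-thought (CoT) generation as a Markov chain on $K$ rapidly mixing clusters of size $\Theta(M)$, joined by sparse edges of probability $\Theta(\varepsilon)$. Their central theorem states that reaching a target takes $\widetilde\Theta(KM/\varepsilon)$ steps on average, provided that $\varepsilon=O(M^{-1}(\log M)^{-4})$. We give a short, self-contained proof, which applies one conservation identity for expected visit counts to three test functions. It requires neither a perturbation analysis nor the stationary distribution of the full chain. Under the same assumptions, we obtain $\Theta(KM/\varepsilon)$ with explicit constants, for every $\varepsilon$ below a threshold independent of $K$ and $M$.

## 1 Introduction

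Language models solve harder problems when they write out intermediate steps (Wei et al., 2022) and when they are given more computation at inference time (Snell et al., 2024). To explain these gains, Kim et al. (2025) describe a reasoner as a random walk on a graph of assertions. Routine steps move the walk inside a cluster, and rare, difficult steps take it to another cluster. The cost of reasoning is the time needed to hit a target state.

Their Theorem 3.2 determines the order of this cost. It is the result that turns an increase in the probability of difficult steps, obtained by search or reinforcement learning (RL), into a speedup. The original proof builds a quantitative version of the metastability theory of Betz and Le Roux (2016):

- For the upper bound, it compares hitting probabilities and local stationary measures with those of the unperturbed chain (Proposition C.5 and Corollary C.7 there). It then proves that a chain on the clusters is approximately reversible, deduces the stationary mass of each cluster, and compares several escape probabilities (C.8–C.10). A commute time identity finishes the argument.
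- For the lower bound, it estimates the time to leave a cluster by a separate argument (Lemma C.12).

We work instead with the expected number of visits to each state before the target is hit. Inside a cluster, these numbers are proportional to the local stationary measure up to a bounded additive error. Both bounds follow from this fact in a few lines.

### 1.1 Our Contributions

We reprove Theorem 3.2 of Kim et al. (2025) in the model recalled in Section 2.

- In Section 3.1, we show that visits are evenly spread within every cluster. The error is bounded uniformly in the starting state, the target, $K$, $M$ and $\varepsilon$.
- In Section 3.2, we deduce matching upper and lower bounds on the hitting time. The admissible range of $\varepsilon$ grows from $O(M^{-1}(\log M)^{-4})$ to a constant.

The individual tools are classical and are credited in Appendix A. Appendix B proves the two elementary lemmas we need, and Appendix C contains the rest of the argument. No result of Kim et al. is used. Their theorems on optimization, distillation and statistical query hardness are outside the scope of this note.

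## 2 The Metastable Model

### 2.1 Clusters and Sparse Edges

Let $p^\varepsilon$ be a family of transition kernels on a finite set $S$, irreducible for $\varepsilon>0$ and converging to $p^0$ as $\varepsilon\to0$. The ergodic components $C_1,\dots,C_K$ of $p^0$ partition $S$ and are called *clusters*. Each has size $\Theta(M)$, where $M=\max_k|C_k|$.

We fix $\varepsilon>0$ and write $(X_t)_{t\ge0}$ for the chain with kernel $p^\varepsilon$. Its hitting and return times are
$$\tau_A=\inf\{t\ge0:X_t\in A\},\qquad \bar\tau_A=\inf\{t\ge1:X_t\in A\}.$$
They have finite expectation whenever $A\neq\varnothing$.

The *stochastic complement* $\mathbf S_{kk}^\varepsilon$ (Meyer, 1989) is the transition matrix of the chain observed only while it is in $C_k$:
$$\mathbf S_{kk}^\varepsilon(u,v)=\mathbb P_u\big(X_{\bar\tau_{C_k}}=v\big),\qquad u,v\in C_k. \tag{1}$$
Its stationary distribution is $\pi_k^\varepsilon$, and $\mu_k=\pi_k^0$ is that of $p^0$ on $C_k$.

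The four assumptions below are those of Kim et al. (2025), with names given to the implicit constants. All these constants are positive and independent of $K,M,\varepsilon$. The pseudo-spectral gap $\gamma^\dagger$ is recalled in Appendix B.1.

**Assumption 1** (dense clusters). *For every $k$, we have $\gamma^\dagger(\mathbf S_{kk}^\varepsilon)\ge\gamma$ and $a/M\le\pi_k^\varepsilon(x)\le b/M$ for all $x\in C_k$.*

As in the original paper, this includes $\varepsilon=0$, so that $\mu_k(x)\le b/M$.

The edge set $E=\operatorname{supp}p^\varepsilon$ is the same for all $\varepsilon>0$. The edges in $E_s=E\setminus\operatorname{supp}p^0$ are called *sparse*. In particular, every edge between different clusters is sparse.

**Assumption 2** (sparse edges). *Each cluster contains at most $n_{\rm out}$ states from which sparse edges start, with at most $d_{\rm out}$ such edges per state. Each sparse edge has probability at most $c\varepsilon$.*

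The original assumption imposes further conditions, which we will not need. Let $e(u)$ be the probability that a step from $u$ uses a sparse edge, and put $\Delta=c\,n_{\rm out}d_{\rm out}$. We use Assumption 2 only in the form
$$\sum_{u\in C_k}e(u)\le\Delta\varepsilon\qquad\text{for every }k. \tag{2}$$

### 2.2 Path-Finding Task

A task is a pair $(X_{\rm in},X_{\rm out})$ drawn from a distribution $\mathcal D$ on $S\times S$. The chain starts at $X_{\rm in}$ and runs until it hits $X_{\rm out}$. Let $N(z,y)$ be the least number of sparse edges on a path in $E$ from $z$ to $y$.

**Assumption 3** (task difficulty). *We have $\mathbb E_{\mathcal D}[N(X_{\rm in},X_{\rm out})]\ge\kappa K$.*

By decreasing $\kappa$, we may take $\kappa\le1$.

### 2.3 Escape Probabilities

The last assumption says that each cluster is sufficiently accessible from every other one, possibly through intermediate clusters.

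**Assumption 4** (uniform escape). *For all $k\ne\ell$,*
$$q_\star^\varepsilon(C_\ell|C_k):=\sum_{x\in C_k}\mu_k(x)^2\,\mathbb P_x(\bar\tau_{C_\ell}<\bar\tau_x)\ \ge\ \frac{\lambda\varepsilon}{M}.$$

The weights satisfy $\sum_x\mu_k(x)^2\le b/M$. Hence for all $k\neq\ell$,
$$\text{some }x\in C_k\text{ satisfies}\quad\mathbb P_x(\bar\tau_{C_\ell}<\bar\tau_x)\ge\frac{\lambda\varepsilon}{b}. \tag{3}$$
This is the only consequence of Assumption 4 that we use.

## 3 Visit Counts Determine the Hitting Time

### 3.1 Visits Are Evenly Spread in Each Cluster

For a starting state $z$ and a target $y$, define
$$G(u)=\mathbb E_z\Big[\sum_{0\le t<\tau_y}\mathbf 1\{X_t=u\}\Big],\qquad G(A)=\sum_{u\in A}G(u).$$
Then $G(y)=0$ and $G(S)=\mathbb E_z[\tau_y]$. Throughout, we set
$$B=\frac4\gamma\sqrt{\frac ba}.$$

**Proposition 3.1** (equidistribution of visits). *Under Assumption 1, for all $z,y\in S$, all $k$ and all $x\in C_k$,*
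$$\big|G(x)-\pi_k^\varepsilon(x)\,G(C_k)\big|\le B.$$

The error does not grow with the number of times the chain leaves and re-enters $C_k$, because the stochastic complement joins all these visits into a single trajectory. Thus the visit count of any one state determines the time spent in its whole cluster, up to a constant factor and an additive $O(M)$.

### 3.2 Matching Bounds on the Hitting Time

**Theorem 3.2** (expected hitting time). *Under Assumptions 1–4, if $0<\varepsilon\le\varepsilon_0:=\kappa/(2\Delta B)$, then*
$$\frac{\kappa}{2b\Delta}\cdot\frac{KM}{\varepsilon}\ \le\ \mathbb E_{\mathcal D}\big[\mathbb E_{X_{\rm in}}[\tau_{X_{\rm out}}]\big]\ \le\ \max_{z,y\in S}\mathbb E_z[\tau_y]\ \le\ \Big(\frac{2b^2}{a^2\lambda}+\frac1{2a\Delta}\Big)\frac{KM}{\varepsilon}.$$

For the lower bound, sparse edges are crossed at an average rate of $O(\varepsilon/M)$ per step, up to an additive error, and $\Omega(K)$ crossings are required.

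For the upper bound, the target is never visited before time $\tau_y$. By Proposition 3.1, the other states of its cluster are visited only $O(1)$ times each, so this cluster is left only $O(1)$ times. In any other cluster, the state given by (3) sends the chain to the target cluster with probability $\Omega(\varepsilon)$ per visit. That state is therefore visited $O(1/\varepsilon)$ times, and its cluster accounts for $O(M/\varepsilon)$ steps.

**Comparison with the original statement.** The theorem of Kim et al. concerns large $M$ and $\varepsilon\le\varepsilon_{\max}=\Theta(M^{-1}(\log M)^{-4})$. Since $\varepsilon_{\max}\to0$ while $\varepsilon_0$ is constant, Theorem 3.2 contains it. The explicit constants also give their $\widetilde\Theta$ bound if the parameters in the assumptions vary by powers of $\log M$. Their statement allows logarithmic factors, although the final estimates in their proof appear to lose none. The main gain in strength is thus the range of $\varepsilon$.

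**Consequence for search and RL.** Suppose that guidance or fine-tuning replaces $p^\varepsilon$ by $p^{\varepsilon'}$, where $\varepsilon\le\varepsilon'\le\varepsilon_0$ and both kernels satisfy the assumptions. Then the average hitting time falls by a factor $\Theta(\varepsilon'/\varepsilon)$. At $\varepsilon'=\varepsilon_0$ it is $\Theta(KM)$, the order of the number of states.

## 4 Conclusion

The hitting time of the metastable CoT model can be read off from expected visit counts. Mixing makes these counts nearly uniform inside each cluster. The scarcity of sparse edges then gives the lower bound, and the escape condition gives the upper bound. The argument involves only the chain at the given value of $\varepsilon$, which is why $\varepsilon$ need not shrink with $M$.

**Future directions.** The conservation identity has an analogue for any integrable stopping time. It may therefore be useful for reasoners that restart or stop on a verifier's signal.

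## A Additional Related Works

**Markov models of reasoning.** The model and the hitting time theorem are due to Kim et al. (2025), and theirs is the only earlier proof we know of. Wang et al. (2026) use a Markovian model to ask when CoT helps. Azarmehr et al. (2026) and Wei and Kim (2026) study hitting times with backtracking in different models.

**Occupation measures.** Lemma B.2 is the classical conservation law for occupation measures (Pitman, 1977; Lovász and Winkler, 1995). If a chain is stopped at its starting state, its visit counts are exactly proportional to its stationary measure (Aldous and Fill, 2002, Proposition 2.3). Proposition 3.1 is a version of this principle for the chain observed on one cluster, with an error term for the unequal endpoints. Pillai and Smith (2015) combine such observed chains with occupation times to bound the mixing time of reversible decomposable chains.

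**Poisson equations.** Using the solution of a Poisson equation as a test function is an established method in metastability (Landim, 2018, Section 8; Rezakhanlou and Seo, 2018). Lemma B.1 is a standard geometric series estimate for the pseudo-spectral gap of Paulin (2015). Sethi et al. (2026, Appendix A.2) give a bound of the same kind. Our contribution is to combine these tools into a direct proof of Theorem 3.2.

## B Preliminaries

### B.1 Pseudo-Spectral Gap and Poisson Equation

Let $Q$ be a stochastic matrix on a finite set with positive stationary distribution $\pi$. Its adjoint in $L^2(\pi)$ is the time reversal $Q^\dagger(u,v)=\pi(v)Q(v,u)/\pi(u)$. The matrix $(Q^\dagger)^mQ^m$ is stochastic, self-adjoint and positive semidefinite. Writing $\lambda_2$ for the second largest eigenvalue, the *pseudo-spectral gap* is
$$\gamma^\dagger(Q)=\max_{m\ge1}\frac{1-\lambda_2\big((Q^\dagger)^mQ^m\big)}{m}.$$

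**Lemma B.1.** *Suppose that $\gamma^\dagger(Q)\ge\gamma$ and $a/M\le\pi\le b/M$. For each state $x$, there is a function $h$ with*
$$h-Qh=\mathbf 1_x-\pi(x)\qquad\text{and}\qquad\max|h|\le B/2.$$

*Proof.* Let $\|\cdot\|$ be the norm of $L^2(\pi)$. The operator $Q$ preserves $\pi$-means and, by Jensen's inequality, does not increase norms. Choose $m$ attaining the maximum above. Then $m\gamma\le1$, and every mean-zero function $g$ satisfies
$$\|Q^mg\|\le\sqrt{1-m\gamma}\,\|g\|\le(1-m\gamma/2)\|g\|.$$
Take $g=\mathbf 1_x-\pi(x)$, for which $\|g\|^2\le\pi(x)\le b/M$. Summing in blocks of length $m$ gives
$$\sum_{t\ge0}\|Q^tg\|\le m\sum_{j\ge0}(1-m\gamma/2)^j\|g\|\le\frac2\gamma\sqrt{\frac bM}.$$
Thus $h=\sum_{t\ge0}Q^tg$ converges and solves $h-Qh=g$. For every $u$, we have $|h(u)|\le\|h\|/\sqrt{\pi(u)}\le(2/\gamma)\sqrt{b/a}=B/2$. ∎

### B.2 Conservation of Visits

For $f:S\to\mathbb R$, write $Pf(u)=\sum_vp^\varepsilon(v|u)f(v)$.

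**Lemma B.2.** *For all $z,y\in S$ and all $f:S\to\mathbb R$,*
$$\sum_{u\in S}G(u)\,(f-Pf)(u)=f(z)-f(y). \tag{4}$$

*Proof.* Count the expected visits to $v$ at times $0,\dots,\tau_y$ in two ways, by separating either the last time or the first. The Markov property gives
$$G(v)+\mathbf 1\{v=y\}=\mathbf 1\{v=z\}+\sum_uG(u)\,p^\varepsilon(v|u).$$
Multiply by $f(v)$ and sum over $v$. ∎

## C Proofs via Three Test Functions

### C.1 Equidistribution of Visits

**Proposition C.1** (Proposition 3.1 restated). *Under Assumption 1, for all $z,y\in S$, all $k$ and all $x\in C_k$, we have $|G(x)-\pi_k^\varepsilon(x)G(C_k)|\le B$.*

*Proof.* Let $h$ be given by Lemma B.1 for $Q=\mathbf S_{kk}^\varepsilon$ and the state $x$. Extend it to $S$ by
$$f(u)=\mathbb E_u\big[h(X_{\tau_{C_k}})\big].$$
Then $|f|\le B/2$, and the Markov property gives $Pf(u)=\mathbb E_u[h(X_{\bar\tau_{C_k}})]$.

If $u\notin C_k$, the two stopping times agree, so $(f-Pf)(u)=0$. If $u\in C_k$, then by (1),
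$$(f-Pf)(u)=(h-Qh)(u)=\mathbf 1_x(u)-\pi_k^\varepsilon(x).$$
Hence (4) reads
$$G(x)-\pi_k^\varepsilon(x)G(C_k)=f(z)-f(y),$$
and the right side is at most $B$ in absolute value. ∎

### C.2 Bounds on the Hitting Time

**Theorem C.2** (Theorem 3.2 restated). *Under Assumptions 1–4, if $0<\varepsilon\le\kappa/(2\Delta B)$, then*
$$\mathbb E_{\mathcal D}\big[\mathbb E_{X_{\rm in}}[\tau_{X_{\rm out}}]\big]\ge\frac{\kappa}{2b\Delta}\cdot\frac{KM}{\varepsilon}\qquad\text{and}\qquad\max_{z,y}\mathbb E_z[\tau_y]\le\Big(\frac{2b^2}{a^2\lambda}+\frac1{2a\Delta}\Big)\frac{KM}{\varepsilon}.$$

*Proof.* Fix $z,y\in S$. Let $F_k=\sum_{u\in C_k}G(u)e(u)$, the expected number of sparse steps taken from $C_k$ before hitting $y$. Proposition C.1 and Assumption 1 give
$$\frac aM\,G(C_k)-B\ \le\ G(x)\ \le\ \frac bM\,G(C_k)+B\qquad(x\in C_k). \tag{5}$$
Combining the right inequality with (2) and $\Delta B\varepsilon\le\kappa/2$, we obtain
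$$F_k\le\frac{b\Delta\varepsilon}{M}\,G(C_k)+\frac\kappa2. \tag{6}$$

*Lower bound.* Take $f(u)=N(u,y)$. Along an edge of $E$, this function drops by at most one, and it can drop only along a sparse edge. Hence $f-Pf\le e$. Since $f(y)=0$, equations (4) and (6) give
$$N(z,y)\le\sum_{k=1}^KF_k\le\frac{b\Delta\varepsilon}{M}\,\mathbb E_z[\tau_y]+\frac{\kappa K}2.$$
Average over $(z,y)\sim\mathcal D$. The left side becomes at least $\kappa K$ by Assumption 3, and the lower bound follows.

*Upper bound.* Let $C_\ell$ be the cluster containing $y$. Since $G(y)=0$, the left inequality in (5) bounds $G(C_\ell)$, and (6) then bounds $F_\ell$:
$$G(C_\ell)\le\frac{BM}a,\qquad F_\ell\le\frac\kappa2\Big(\frac ba+1\Big)\le\frac ba. \tag{7}$$

Now let $k\neq\ell$. By (3), choose $x\in C_k$ with $\alpha:=\mathbb P_x(\bar\tau_{C_\ell}<\bar\tau_x)\ge\lambda\varepsilon/b$. Take
$$f(u)=\mathbb P_u(\tau_x<\tau_{C_\ell}),\qquad\text{so that}\qquad Pf(u)=\mathbb P_u(\bar\tau_x<\bar\tau_{C_\ell}).$$
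Here $0\le f\le1$, with $f(x)=1$ and $f=0$ on $C_\ell$. Also, a step from $u\in C_\ell$ leaves $C_\ell$ with probability at most $e(u)$. Therefore
$$(f-Pf)(u)\ \begin{cases}=\alpha,&u=x,\\ \ge-e(u),&u\in C_\ell,\\ =0,&\text{otherwise.}\end{cases}$$
By (4), we get $\alpha G(x)-F_\ell\le f(z)-f(y)\le1$. Together with (7), this yields
$$G(x)\le\frac{1+b/a}{\alpha}\le\frac{2b^2}{a\lambda\varepsilon}.$$
The left inequality in (5) and $B\le1/(2\Delta\varepsilon)$ now give
$$G(C_k)\le\frac Ma\Big(\frac{2b^2}{a\lambda\varepsilon}+B\Big)\le\Big(\frac{2b^2}{a^2\lambda}+\frac1{2a\Delta}\Big)\frac M\varepsilon.$$
By (7), the same bound holds for $k=\ell$. Summing over the $K$ clusters bounds $G(S)=\mathbb E_z[\tau_y]$ as claimed. ∎
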